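# Least Squares Fails to Separate Where Narrow Logistic Networks of the Same Depth Succeed

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The weights that minimize the squared error of one logistic unit can misclassify a linearly separable set, as Brady, Raghavan and Slawny showed. A hidden layer removes this defect of the global minimum. We prove that the defect then reappears one layer higher, at every depth, and that no fixed width removes it. For each $L\ge1$ we give a network with two inputs and $L$ hidden layers of two logistic units. For every logistic architecture with $L$ hidden layers, however wide, there is a finite training set, classified perfectly by this small network, on which all weights of nearly minimal squared error fail to separate. This holds for all teacher values $t,1-t$ with $1/2<t<1$. The error rate can be brought arbitrarily close to one half when $t\le3/4$, when the output unit is linear, and for cross-entropy with any amount of label smoothing. One more hidden layer always removes the failure. With one hidden layer fewer, every fixed architecture is arbitrarily close to chance on some such set, whatever its weights. No bound on the weights is assumed. The training sets depend on the architecture and have very small margins.**

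## I. Introduction

Back propagation (BP) trains a classifier by descending a sum of squared errors, although the quantity of interest is the number of misclassified patterns. Brady, Raghavan and Slawny [1] showed that the two can disagree even at the global minimum. For a single logistic unit with attainable teacher values, the least squared error (LSE) solution can fail to separate a linearly separable set. With a hidden layer they obtained only a non-separating *local* minimum. On linearly separable data nothing more is possible, since one steep hidden unit brings the error arbitrarily close to zero.

Hidden layers, however, are meant for problems that a perceptron cannot solve, and for these the question of [1] returns. If a network with $L$ hidden layers can classify a set, do the LSE weights classify it? If not, does some amount of extra width, fixed before the data are seen, repair the failure? Universal approximation [2] does not answer this, because the width it provides depends on the data.

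We show that for logistic networks both answers are negative at every depth. Least squares costs exactly one hidden layer. On sets labelled by one small network of depth $L$, the LSE solution of every architecture of depth $L$ can fail, whereas a small architecture of depth $L+1$ always succeeds. The case $L=0$ is the result of [1].

The reason is that attainable teachers ask the network to reproduce a step across the decision boundary. A network with $L$ hidden layers can place its boundary on our curve, but we prove that it cannot form a step there. The main difficulty is that the weights may tend to infinity at unrelated rates, with cancellations of any order. We control these limits by taking the weights in a field of formal series and following the depth of the real coefficients.

Section II states the results. Section III constructs the training set, and Section IV proves the estimate on which the construction rests. Section V treats one layer fewer and one layer more. Earlier work is discussed in Section VI.

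## II. Formulation of the Problem

Let $f(u)=1/(1+e^{-u})$. Networks of $\tanh$ units compute the same functions. An *architecture* has two inputs $x=(x_1,x_2)$, some hidden layers of arbitrary finite widths, and one output unit. Adjacent layers are fully connected, and connections that skip layers are allowed. Each hidden unit applies $f$ to an affine function of the units feeding it. We write $w$ for the vector of weights and biases, and $F(x)=F(x;w)$ for the net input of the output unit.

A training set $I$ is a finite set of patterns $x$ with labels $y=\pm1$. A pattern is *misclassified* if $yF(x)\le0$. As in [1], $w$ *separates* $I$ if $F$ is larger at every positive pattern than at every negative one. The error function is

$$E(w)=\frac1{|I|}\sum_{(x,y)\in I}\ell\big(yF(x)\big),$$

where the loss $\ell$ is continuous and nonnegative. The infimum of $E$ need not be attained, so we consider all weights that nearly attain it.

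Suppose that a group of patterns receives one common value $u$, and that a fraction $\rho$ of the group is negative. Its mean loss is

$$q_\rho(u)=(1-\rho)\ell(u)+\rho\,\ell(-u).$$

Put $c_\rho=\inf q_\rho$. We call $\rho\in(0,1/2)$ *admissible* if

$$c_\rho<\inf_{u\le0}q_\rho(u)\qquad\text{and}\qquad c_\rho<\liminf_{|u|\to\infty}\ell(u).\tag{1}$$

The three main cases follow, with $1/2<t<1$.

- *Logistic output with teachers $t$ and $1-t$*, as in [1]. Here $\ell(u)=(f(u)-t)^2$ and $c_\rho=\rho(1-\rho)(2t-1)^2$. Thus $\rho$ is admissible exactly when $c_\rho<(1-t)^2$. This holds for all small $\rho$, and for every $\rho<1/2$ when $t\le3/4$.
- *Linear output.* Here $\ell(u)=(u-1)^2$, and every $\rho<1/2$ is admissible.
- *Cross-entropy with smoothed labels.* Here $\ell(u)=-t\log f(u)-(1-t)\log f(-u)$, and every $\rho<1/2$ is admissible.

Write $f^L$ for the $L$-fold iterate of $f$. All our sets are labelled by the sign of

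$$S_L(x)=f^L(x_2)-f^L(x_1)-\theta,\qquad \theta=f^L(1)-f^L(0)>0.\tag{2}$$

This network has $L$ hidden layers of two units each.

**Theorem 1.** *Let $L\ge1$, let $\rho$ be rational and admissible for $\ell$, and let $0<\beta<1/2$. For every architecture with $L$ hidden layers there are a number $\tau>0$ and a training set $I$ of distinct patterns, labelled by $S_L$ with half in each class, such that every $w$ with*

$$E(w)\le\inf E+\tau$$

*misclassifies at least a fraction $(1-\beta)\rho$ of $I$ and does not separate $I$.*

If each hidden layer has at least two units, the architecture contains $S_L$. It can then classify $I$ without error, but not while nearly minimizing $E$.

**Theorem 2.** *Let $L\ge1$ and $\beta>0$. For every architecture with fewer than $L$ hidden layers there is a training set, labelled by $S_L$ with half in each class, on which every $w$ misclassifies at least a fraction $1/2-\beta$ of the patterns.*

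The last statement is elementary. It shows that Theorem 1 is sharp in the depth and in the class of losses.

**Theorem 3.** *Suppose that $\inf_{u\le0}\ell(u)>\inf\ell$ and that the limit $\ell(+\infty)\in[0,\infty]$ exists. Let $I$ be a set that a given architecture can classify without error.*

*(a) Turn the output unit into a hidden unit feeding a new output unit. In this architecture, all weights with $E$ sufficiently close to $\inf E$ classify $I$ without error.*

*(b) If $\ell(+\infty)=\inf\ell$, the same holds without the added layer.*

*(c) If $\ell(+\infty)>\inf\ell$, all sufficiently small $\rho$ are admissible, so Theorem 1 applies.*

## III. Non-Separating Global Minimum

### 3.1. Columns Across the Boundary

For $s$ in a neighborhood of $[-1,0]$, the equation $S_L(s,x_2)=0$ has a unique solution $x_2=g(s)$. The function $g$ is analytic, and $S_L$ is positive above its graph and negative below it.

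Fix an integer $a\ge1$ and a number $\eta>0$. The *column* with site $s$ and scale $\delta>0$ consists of the points

$$\big(s,\ g(s)+m\delta\big),\qquad m=\pm1,\dots,\pm a.$$

A weight vector *resolves* the column if, on these points,

$$\min|F|\le1/\eta\qquad\text{and}\qquad\max F-\min F>\eta.$$

On an unresolved column the network is therefore saturated or nearly constant. We use the sites and scales

$$s_i=-\frac{i-1/2}{N},\qquad\delta_j=\varepsilon^{j+1},\qquad 1\le i,j\le N.\tag{3}$$

**Proposition.** *Fix an architecture with $L$ hidden layers and the integer $a$. There is an integer $Q$ with the following property. For every $\eta$, every $N$, and all sufficiently small $\varepsilon>0$, no weight vector resolves more than $2QN$ of the $N^2$ columns (3).*

The proof is given in Section IV.

### 3.2. The Training Set

Write $\rho=b/(a+b)$ with integers $a>b\ge1$, and put $c=c_\rho$. By (1) there are $\gamma,A>0$ such that

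$$q_\rho(u)\ge c+2\gamma\quad(u\le0),\qquad \ell(u)\ge c+2\gamma\quad(|u|\ge A).$$

We choose the remaining constants in this order:

- $\tau=\beta\gamma/4$;
- $\eta<\min(1,1/A)$, so small that $|\ell(u)-\ell(u')|\le\tau$ whenever $|u|\le A+1$ and $|u-u'|\le\eta$;
- an even $N$ with $(2Q/N)(1+c/\gamma)<\beta/2$;
- $\varepsilon<1/a$, small enough for the Proposition.

From each column with $s_i>-1/2$ we take the $a$ points above the curve and the first $b$ points below it. From each other column we take the first $b$ points above and the $a$ points below. These patterns form $I$. They are distinct, and the two classes have equal size.

### 3.3. Proof of Theorem 1

First, $\inf E\le c$. Let one unit of the first layer compute $f(\lambda(x_1+1/2))$, and pass its value up a chain of single units. As $\lambda\to\infty$, the top unit tends to two different constants on the two halves of $I$. The output weights can send these constants to $u$ and $-u$ for any $u$. The limiting error is $q_\rho(u)$.

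The *cost* of a column is the mean loss of its training patterns, so $E$ is the mean cost. Call a column *merged* if $F$ has the sign of the majority label at all its training patterns. We claim that an unresolved column costs at least $c-\tau$, and at least $c+\gamma$ if it is not merged.

By symmetry, suppose that the majority is positive. If $|F|\ge A$ at all the patterns, the cost is at least $c+2\gamma$. Otherwise, since the column is unresolved, its values of $F$ lie within $\eta$ of one another. The cost is then at least $q_\rho(u)-\tau$ for each value $u$ taken at a pattern. If the column is not merged, one such value is nonpositive. This proves the claim.

Let $\phi$ be the fraction of columns that are neither resolved nor merged. Resolved columns have nonnegative cost, so the Proposition gives

$$E(w)\ge c-\tau-\frac{2Qc}{N}+\gamma\phi.$$

If $E(w)\le\inf E+\tau\le c+\tau$, the fraction of columns that are not merged is at most

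$$\phi+\frac{2Q}{N}\le\frac{2\tau}{\gamma}+\frac{2Q}{N}\Big(1+\frac c\gamma\Big)<\beta.$$

Every merged column has its minority misclassified, which gives the error rate $(1-\beta)\rho$. Since $\beta<1/2$, both halves of $I$ contain a merged column. Hence $F>0$ at some negative pattern and $F<0$ at some positive pattern, and $w$ does not separate. ∎

## IV. Networks with Infinite Weights

### 4.1. Two Known Tools

*Definable* means first-order definable using $+,\cdot,<$ and $\exp$. Both $F(x;w)$ and $g$ are definable without parameters.

The first tool is Wilkie's theorem [3], with uniform finiteness [4, Ch. 3]. The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

The second is the ordered field $\mathbb T\supset\mathbb R$ of logarithmic-exponential series [5], [6, Introduction and Appendix A]. An element of $\mathbb T$ is *finite* if its absolute value is bounded by a real number, and *infinite* otherwise. It is *infinitesimal* if its absolute value is below every positive real. A finite element differs by an infinitesimal from a unique real, its *standard part*. We use the following facts.

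- $\mathbb T$ contains positive infinitesimals and is an elementary extension of the real exponential field. Thus every first-order statement true in $\mathbb R$ is true in $\mathbb T$.
- Each element is a formal series with countably many real coefficients, indexed by an ordered group of monomials. The field operations are the formal ones. The standard part of a finite element is its constant coefficient.
- If a series has constant coefficient $r$ and infinitesimal part $\xi$, its exponential is a monomial times $e^r\sum_n\xi^n/n!$.

For a subfield $k\subset\mathbb R$, let $\mathbb T(k)$ consist of the series with all coefficients in $k$. By the last two facts, $\mathbb T(k)$ is a field and

$$\exp\mathbb T(k)\subset\mathbb T\big(k(\exp k)\big).\tag{4}$$

By the first fact, definable functions obey the intermediate and mean value theorems, and nonempty bounded definable sets have suprema. The infinitesimals have no supremum. This gives *overspill*: a definable property of $r$ that holds for all positive infinitesimals holds on $(0,r_0]$ for some real $r_0>0$.

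### 4.2. Generic Points of the Boundary

Fix a weight vector $w$ with entries in $\mathbb T$. Let $C$ be the countable field of elements of $\mathbb T$ definable from $w$. Let $K\subset\mathbb R$ be the countable field generated by all their coefficients. For real $s\in(-1,0)$ put

$$k_0=K(s,g(s)),\qquad k_{j+1}=k_j(\exp k_j).$$

**Lemma 1.** *For all but countably many $s$, the slope $g'(s)$ does not belong to $k_{L-1}$.*

This is proved in Appendix I. Call a real $s\in(-1,0)$ *generic* if the following hold.

- (G1) $g'(s)\notin k_{L-1}$.
- (G2) For each partial function $r$ on $\mathbb T$ definable from $w$, the number $s$ is not an isolated point of $\{s'\in\mathbb R:\ r(s')\text{ is infinitesimal}\}$.

A subset of $\mathbb R$ has only countably many isolated points. So all but countably many $s$ are generic.

Fix a generic $s$ and put $p=(s,g(s))$. Let $M$ be the set of points of $\mathbb T^2$ at infinitesimal distance from $p$. A *real disc* is a disc in $\mathbb T^2$ centered at $p$ with positive real radius.

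By overspill, a definable property that holds throughout $M$ holds on a real disc. Also, a definable function that is finite throughout $M$ has a real bound on a real disc. To see this, apply overspill to the property that the function is bounded by $1/r$ on the disc of radius $r$.

Below, all functions are definable from $w$ and smooth on $M$, and we identify functions that agree on $M$. A function has *constant sign* if it is positive throughout $M$, negative throughout $M$, or zero throughout $M$.

**Lemma 2.** *Suppose that the derivative of $\psi$ in every rational direction has constant sign, and that $\nabla\psi(p)$ is a scalar multiple of a vector in $\mathbb T(k_{L-1})^2$. Then $\psi$ has constant sign.*

*Proof.* If $\nabla\psi(p)=0$, the gradient vanishes on $M$ and $\psi$ is constant.

Otherwise, divide $\nabla\psi(p)$ by an entry of largest absolute value and take standard parts. The result is a nonzero vector in $k_{L-1}^2$. By (G1), it is not perpendicular to $(1,g'(s))$. Hence there are rationals $m_1<g'(s)<m_2$ such that the derivatives of $\psi$ along $(1,m_1)$ and $(1,m_2)$ are nonzero and of the same sign at $p$. They keep this sign on $M$, and so on a real disc $B$. Consequently no two zeros of $\psi$ in $B$ are joined by a segment with slope in $(m_1,m_2)$.

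Let $r(s')$ be the distance from $(s',g(s'))$ to the zero set of $\psi$. If $\psi$ has a zero in $M$, then $r(s)$ is infinitesimal. By (G2), $r(s')$ is infinitesimal for some real $s'\ne s$ as close to $s$ as we wish. This gives two zeros in $B$ joined by a segment with slope in $(m_1,m_2)$, a contradiction. So $\psi$ has no zero in $M$. ∎

### 4.3. The First $L-1$ Layers

Let $\mathcal E_0=C[x_1,x_2]$. Once we know that the elements of $\mathcal E_j$ have constant sign, their quotients form a field $\mathcal F_j$ of functions on $M$. We then let $\mathcal E_{j+1}$ be the ring of finite sums of functions $\alpha e^{\zeta}$ with $\alpha,\zeta\in\mathcal F_j$.

These rings and fields increase with $j$ and are closed under differentiation. By (4), the values at $p$ of elements of $\mathcal E_j$ and $\mathcal F_j$ lie in $\mathbb T(k_j)$.

**Lemma 3.** *For $0\le j\le L-1$, every element of $\mathcal E_j$, and hence of $\mathcal F_j$, has constant sign.*

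*Proof.* For $j=0$, use Lemma 2 and induction on the degree.

For $j\ge1$, use induction on the number $n$ of nonzero summands $\alpha e^\zeta$. One summand has constant sign. If there are $n>1$, divide by the first to obtain a function $\psi$ whose first summand is $1$. Each derivative of $\psi$ in a rational direction has at most $n-1$ summands, so it has constant sign. Since $\nabla\psi(p)\in\mathbb T(k_j)^2$, Lemma 2 applies. ∎

The outputs of hidden layer $j\le L-1$ belong to $\mathcal F_j$. For a network with $L$ hidden layers we therefore have

$$F=z_0+\sum_{i}w_i f(z_i),\qquad z_0,z_i\in\mathcal F_{L-1},\quad w_i\in C.\tag{5}$$

### 4.4. The Last Hidden Layer

From now on, a *term* is a function $\alpha e^\zeta$ with $\alpha,\zeta\in\mathcal F_{L-1}$. Products, quotients and partial derivatives of terms are terms, and terms have constant sign.

Let $\mathcal O$ be the ring of functions whose derivatives of all orders, including order zero, are finite on $M$. Let $\mathfrak o$ be the ideal of those whose derivatives of all orders are infinitesimal on $M$.

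**Lemma 4.** *Let $G$ be a nonzero term.*

*(a) If $G$ is finite at some point of $M$, then $G\in\mathcal O$.*

*(b) If $G$ is infinitesimal at some point of $M$, then $G\in\mathfrak o$, and $|G|^{1/n}$ has infinitesimal gradient on $M$ for every integer $n\ge1$.*

*In particular, either $G\in\mathfrak o$, or $1/G\in\mathfrak o$, or $G$ is a unit of $\mathcal O$.*

*Proof.* For $G=\alpha e^\zeta$ we have $\nabla G=e^\zeta(\nabla\alpha+\alpha\nabla\zeta)$. Thus Lemma 2 applies to $G-\kappa$ for every rational $\kappa$, and $G-\kappa$ has constant sign. It follows that a term which is finite, or infinitesimal, at one point of $M$ is so throughout $M$.

(a) On some real disc, $G$ has a real bound and both $\partial_iG$ and $\partial_i^2G$ have constant sign. Along the $i$th coordinate line through $p$, the function $|\partial_iG|$ is then monotone. On one side of $p$ it is at least $|\partial_iG(p)|$ over a real length. Hence $\partial_iG(p)$ is finite. Since $\partial_iG$ is a term, the argument can be repeated.

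(b) Put $\omega=|G|^{1/n}$. The function $(\partial_i\omega)^n=\pm n^{-n}(\partial_iG)^nG^{1-n}$ is a term. If it is not infinitesimal, $|\partial_i\omega|$ exceeds a positive real throughout $M$. But $\omega(p)$ is infinitesimal, so $\omega$ would reach zero within $M$. This is impossible. Taking $n=1$ and repeating gives $G\in\mathfrak o$. ∎

A sum of terms may vanish along the boundary, as $S_L$ does. The next lemma says that it is nevertheless a single term times a function with finite derivatives. It is proved in Appendix II.

**Lemma 5.** *Every nonzero finite sum of terms equals $Gh$, where $G$ is a nonzero term and $h\in\mathcal O\setminus\mathfrak o$.*

Call two positive elements of $\mathbb T$ *comparable* if their ratio is neither infinite nor infinitesimal. Write $x^{(m)}=(s,g(s)+m\delta)$, and write $o(1)$ for an infinitesimal.

**Lemma 6.** *There is a finite set of positive elements of $\mathbb T$ with the following property. If $\delta>0$ is infinitesimal and comparable with none of them, then the values $F(x^{(m)})$, for nonzero integers $m$, are either all infinite or all finite with the same standard part.*

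*Proof.* Using $f(z)=1-f(-z)$, we may assume in (5) that $z_i\le0$ on $M$ for $i\geq1$. By Lemma 4, $D=\prod_{i\ge1}(1+e^{z_i})$ is a unit of $\mathcal O$. The product $DF$ is a sum of terms. Unless $F=0$, Lemma 5 therefore gives $F=Gh$ with $h\in\mathcal O\setminus\mathfrak o$. If $G$ is finite, then $F\in\mathcal O$ and the conclusion is immediate. Assume that $G$ is infinite.

Some derivative $\partial_1^l\partial_2^nh(p)$ is not infinitesimal, since otherwise the mean value theorem would give $h\in\mathfrak o$. Choose one with $l$ minimal. Suppose $l>0$, and put

$$r(s')=\partial_1^{l-1}\partial_2^nh(s',g(s')).$$

By minimality, $r(s)$ is infinitesimal and $r'(s)$ is not. Also $r''$ has a real bound on a real interval about $s$. Hence $r(s')$ is not infinitesimal for real $s'\ne s$ near $s$, contrary to (G2). So $l=0$.

For infinitesimal $\xi$, Taylor's formula now gives

$$h(s,g(s)+\xi)=c_0+c_1\xi+\dots+c_n\xi^n+O(\xi^{n+1}),$$

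where the coefficients and the implied constant are finite and $c_n$ is not infinitesimal. Using only the nonzero coefficients, let the finite set consist of

$$|c_j/c_k|^{1/(k-j)}\quad(j<k),\qquad |G(p)c_k|^{-1/k}\quad(k\ge1).$$

If $\delta$ is comparable with none of these, one quantity $|c_k|\delta^k$ is infinitely larger than all the others. Therefore

$$h(x^{(m)})=c_k(m\delta)^k(1+o(1))\qquad(m\ne0).$$

Suppose that $F$ is finite at $x=x^{(m_0)}$, where $m_0\ne0$. Since $|c_k|\delta^k\ge|c_n|\delta^n$, the number $|G(x)|\delta^n$ is finite. Thus $n\ge1$, and $\delta/\omega(x)$ is finite for $\omega=|G|^{-1/n}$. By Lemma 4(b), $\nabla\omega$ is infinitesimal. So $\omega$, and with it $G$, changes only by a factor $1+o(1)$ within any finite multiple of $\delta$ from $x$. We obtain

$$F(x^{(m)})=G(p)c_k\delta^k\,m^k(1+o(1)),$$

and $G(p)c_k\delta^k$ is finite. If $k=0$, all these values have the same standard part. If $k\ge1$, the choice of $\delta$ makes $G(p)c_k\delta^k$ infinitesimal, and all the standard parts are zero. ∎

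### 4.5. Proof of the Proposition

Call a site $s\in[-1,0]$ *bad* for $(w,\varepsilon)$ if there is $\delta\in(0,\varepsilon^2]$ such that $w$ resolves the column at $s$ for every scale in $[\delta,\delta/\varepsilon]$.

By uniform finiteness there is an integer $Q$, independent of $w,\eta,\varepsilon$ and $s$, that bounds the number of components of each of two sets: the set of bad sites, and the set of resolved scales at the site $s$.

We claim that, for all sufficiently small $\varepsilon$, no $w$ has an interval of bad sites of length $1/N$. Otherwise such a $w$ exists for arbitrarily small $\varepsilon$. This is a first-order statement, so it holds in $\mathbb T$, where we may take $\varepsilon$ infinitesimal. The resulting interval contains a real $s$ that is generic for the resulting $w$.

Let $\delta$ witness that $s$ is bad. The scales $\delta\varepsilon^{-\kappa}$, for rational $\kappa\in[0,1]$, are infinitesimal and pairwise incomparable. So one of them satisfies the hypothesis of Lemma 6. Its column is not resolved, a contradiction. This proves the claim.

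Each component of the bad set thus contains at most one site $s_i$, so at most $Q$ of these sites are bad. At a site that is not bad, no component of the resolved scales contains two of the $\delta_j$. So at most $Q$ of its columns are resolved. The total is at most $2QN$. ∎

## V. One Layer Fewer, One Layer More

### 5.1. Proof of Theorem 2

Now call $s$ bad if

$$F(s,g(s)+\varepsilon)>0>F(s,g(s)-\varepsilon).$$

With fewer than $L$ hidden layers, $F$ belongs to $\mathcal F_{L-1}$ and has constant sign by Lemma 3. Thus no generic site is bad when $\varepsilon$ is infinitesimal. As in Section 4.5, for small real $\varepsilon$ every weight vector has at most $Q$ bad sites among $s_1,\dots,s_N$, with $Q$ independent of $N$.

Take the $2N$ patterns $(s_i,g(s_i)\pm\varepsilon)$. At least $N-Q$ of them are misclassified, and a large $N$ gives the theorem. ∎

### 5.2. Proof of Theorem 3

Let $F$ classify $I$ without error. For (a), use the output $u(2f(\lambda F)-1)$, with $\ell(u)$ close to $\inf\ell$ and $\lambda\to\infty$. For (b), use $\lambda F$. In both cases $\inf E=\inf\ell$. One misclassified pattern raises $E$ above this value by at least $(\inf_{u\le0}\ell-\inf\ell)/|I|$.

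For (c), let $m=\min(\inf_{u\le0}\ell,\ \ell(+\infty))$, and choose $u^*$ with $\ell(u^*)<m$. As $\rho\to0$ we have $c_\rho\le q_\rho(u^*)\to\ell(u^*)$. The right-hand sides in (1) are at least $(1-\rho)m$, so (1) holds for small $\rho$. ∎

## VI. Comments

Theorem 1 concerns the error function, so it applies to BP and to any other procedure that nearly minimizes $E$. It does not say that BP reaches such weights. The set $I$ must depend on the architecture, since a sufficiently wide network fits any fixed finite set. We have not estimated its size or its margin.

For teachers close to $0$ and $1$, the error rate must become small. Scaling up a network that classifies $I$ gives $\inf E\le(1-t)^2$, while a misclassified pattern costs at least $(t-1/2)^2$. So along a minimizing sequence the error rate is asymptotically at most $4(1-t)^2/(2t-1)^2$. For $t>3/4$, Theorem 1 attains this bound to within a factor of four.

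The closest earlier work is [1], together with the similar example of Wittner and Denker [7]. The device of letting a majority overrule a few correctly labelled patterns comes from [1]. Sontag and Sussmann [8] showed that a loss which does not penalize overshooting restores separation for one unit. Theorem 3(b) is the familiar scaling argument, whose general setting is the realizable consistency of Long and Servedio [9]. Gori and Tesi [10] studied the local minima of hidden layer networks on linearly separable data. Classification calibration [11] justifies squared error when one minimizes over all measurable functions. Theorem 1 shows that, for logistic networks of fixed depth, this justification is not uniform over realizable data at any width.

Theorem 2 is a depth hierarchy for classifiers. Fefferman [12] and Vlačić and Bölcskei [13] recover the structure of a $\tanh$ network from its exact input-output map. Such theorems do not control limits of networks, and the set of functions computed by a fixed architecture is in general not closed [14]. The separations in [15], [16] give exponential lower bounds on width, between one and two hidden layers or between widely different depths. Ours is qualitative, but it separates every pair of consecutive depths, with two inputs and unrestricted weights. For $L=1$, the difficulty of forming a curved step is already visible in [17].

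The special form of $f$ matters. Maiorov and Pinkus [18] constructed an analytic sigmoid for which two hidden layers of fixed size approximate every continuous function on a cube. Neither theorem can hold at all depths for that sigmoid.

Several of our tools are borrowed. Macintyre and Sontag [19] introduced the use of Wilkie's theorem for sigmoid networks. Alternating division and differentiation is the classical Rolle argument developed by Khovanskii [20]. Logarithmic-exponential series were used in [5] to prove that certain functions are not definable or not elementary. The count in Appendix I is the predimension associated with Ax's theorem [21], as used by Zilber [22]. The contribution here is to combine these into a bound on the depth of a limiting slope, and to deduce from it the absence of steps.

## Appendix I: The Depth of the Slope

We prove Lemma 1. We use the following case of Ax's theorem [21, Theorem 3]. If $y_1,\dots,y_n$, with $n\ge1$, are real analytic functions on an interval and are linearly independent over $\mathbb Q$ modulo constants, then

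$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+1.\tag{6}$$

Each element of $k_{L-1}$ is the value at $(s,g(s))$ of an expression formed from $K,x_1,x_2$ by field operations and $\exp$. Its *depth*, the maximal nesting of exponentials, is at most $L-1$. There are countably many such expressions, and each is analytic in $s$ on the open set where it is defined. If the lemma fails, one of them agrees with $g'$ at uncountably many points, and hence on an interval. We work with functions on that interval.

Put $u_j=f^j(s)$ and $v_j=f^j(g(s))$. For $0\le j\le L-1$, let $W_j$ be the rational span of:

- the real constants;
- the functions $u_0,v_0,\dots,u_j,v_j$;
- the subexpressions of depth at most $j$.

Set

$$W_{-1}=K_{-1}=\mathbb R,\qquad K_0=\mathbb R(u_0,v_0),\qquad K_{j+1}=K_j(\exp W_j).$$

Then $W_j\subset K_j$ and $g'\in K_{L-1}$. For $0\le j\le L$, define

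$$\Delta_j=\operatorname{trdeg}_{\mathbb R}K_j-\dim_{\mathbb Q}(W_{j-1}/\mathbb R),\qquad r_j=\operatorname{trdeg}_{K_{j-1}}K_{j-1}(u_j,v_j).$$

By (6), $\Delta_L\ge1$. We show by induction that $r_j\ge\Delta_j$. For $j=0$ the two are equal.

Let $d$ be the dimension of the rational span of $u_j,v_j$ modulo $W_{j-1}$. Since $W_{j-1}\subset K_{j-1}$, we have $d\ge r_j\ge\Delta_j$. Choose a basis of $W_j/W_{j-1}$ whose first $d$ members are taken from $u_j,v_j$. The field $K_{j+1}$ is algebraic over the field generated by $K_j$ and the exponentials of this basis. Moreover, $K_j(e^{u_j},e^{v_j})=K_j(u_{j+1},v_{j+1})$. Therefore

$$\operatorname{trdeg}_{K_j}K_{j+1}\le r_{j+1}+\dim(W_j/W_{j-1})-d.$$

This gives $\Delta_{j+1}\le\Delta_j+r_{j+1}-d\le r_{j+1}$, and completes the induction.

Thus $r_L\ge1$. Since $v_L=u_L+\theta$, the function $u_L$ is transcendental over $K_{L-1}$. Differentiating $v_L=u_L+\theta$ gives

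$$g'=\prod_{j=1}^{L}\frac{u_j(1-u_j)}{v_j(1-v_j)}.$$

The first $L-1$ factors are nonzero elements of $K_{L-1}$. The last factor is a nonconstant rational function of $u_L$, because $\theta\ne0$. Hence $g'\notin K_{L-1}$, a contradiction. ∎

## Appendix II: Sums of Terms

We prove Lemma 5 by induction on the number of terms in the sum $\varphi$. One term is immediate. Otherwise, after dividing by the first term, we may assume that it equals $1$. The partial derivatives of $\varphi$ then have fewer terms.

Note that a function definable from $w$ takes values in $C$ at rational points. If $\nabla\varphi=0$ on $M$, then $\varphi$ is constant on a real disc. Its value is a nonzero element of $C$, which is a term, and we are done.

Otherwise, apply the induction hypothesis to the nonzero partial derivatives, and use Lemma 4 to select the larger term. This gives

$$\nabla\varphi=G\mathbf h,\qquad G>0,\qquad\mathbf h\in\mathcal O^2\setminus\mathfrak o^2.$$

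The entries of $\nabla G/G$ belong to $\mathcal F_{L-1}$. There are two cases.

*Case 1: both entries are finite.* Choose a real disc on which they and $\mathbf h$ have real bounds, and a rational point $q$ in it. Then $G/G(q)$ lies between two positive reals on the disc, and is a unit of $\mathcal O$. We may therefore replace $G$ by the constant $G(q)$.

The function $\chi=(\varphi-\varphi(q))/G$ is finite by the mean value theorem and has gradient $\mathbf h$. So $\chi\in\mathcal O$. If $\varphi(q)/G$ is finite, then $\varphi/G\in\mathcal O\setminus\mathfrak o$. If it is infinite, then $\varphi/\varphi(q)\in1+\mathfrak o$. Either way the lemma holds.

*Case 2: one entry is infinite.* Choose $\partial\in\{\pm\partial_1,\pm\partial_2\}$, with direction $e$, so that $\lambda=\partial G/G$ is positive and at least the absolute value of the other entry at $p$. By Lemma 3 this inequality holds on $M$, and hence on a real disc. We also take $\mathbf h$ to have a real bound on this disc. There, $G$ increases in every direction making an angle less than $45^\circ$ with $e$.

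Choose a rational point $q$ in the disc such that $p-q$ makes an angle less than $30^\circ$ with $e$. For $x\in M$, the function $G$ increases along the segment from $q$ to $x$. By the mean value theorem, $(\varphi-\varphi(q))/G$ is finite on $M$.

Put

$$\mu=1/\lambda\in\mathfrak o,\qquad H=\mu G,\qquad\chi=\frac{\varphi-\varphi(q)}{H}.$$

Then $\mu\chi$ is finite, and

$$\mu\nabla\chi+\chi\,\big(\mu\nabla G/G+\nabla\mu\big)=\mathbf h.\tag{7}$$

The vector in parentheses belongs to $\mathcal O^2$ by Lemma 4. The component of (7) along $e$ is

$$\mu\,\partial\chi+(1+\partial\mu)\chi=\mathbf h\cdot e.\tag{8}$$

We need the following observation. *Let $X$ be a vector of functions and $A$ a matrix that is infinitesimal on $M$. If $\mu X$ and $\mu\,\partial X+(1+A)X$ are finite on $M$, then so is $X$.*

To prove it, let $b>0$ be a real bound for the norms of both vectors on $M$. Wherever $|X|\ge4b$ we have $\mu\,\partial|X|\le-|X|/2$, and therefore

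$$\partial\,\frac1{|X|}\ge\frac1{2\mu|X|}\ge\frac1{2b}.$$

Suppose that $|X|$ is infinite at a point of $M$, and move from that point in the direction $-e$. Then $1/|X|$ decreases at rate at least $1/(2b)$. It would reach zero within an infinitesimal distance, which is impossible.

The observation and (8) show that $\chi$ is finite. Suppose that its derivatives of order less than $n$ are finite, and let $X$ list those of order $n$. Differentiating (7) $n-1$ times shows that $\mu X$ is finite. Differentiating (8) $n$ times shows that $\mu\,\partial X+(1+A)X$ is finite, where the entries of $A$ are integer combinations of first derivatives of $\mu$. These entries are infinitesimal, so $X$ is finite. Thus $\chi\in\mathcal O$. By (7), $\chi\notin\mathfrak o$.

Finally, $\varphi=\varphi(q)+H\chi$. If $\varphi(q)=0$, we are done. Otherwise the term $H/\varphi(q)$ has the infinite logarithmic derivative $\lambda(1+\partial\mu)$ along $e$, so it is not a unit of $\mathcal O$. By Lemma 4, either it or its reciprocal belongs to $\mathfrak o$. In the first case $\varphi/\varphi(q)\in1+\mathfrak o$, and in the second $\varphi/H\in\chi+\mathfrak o$. ∎

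## References

[1] M. L. Brady, R. Raghavan, and J. Slawny, "Back propagation fails to separate where perceptrons succeed," *IEEE Trans. Circuits Syst.*, vol. 36, pp. 665–674, 1989.

[2] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, pp. 303–314, 1989.

[3] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[5] L. van den Dries, A. Macintyre, and D. Marker, "Logarithmic-exponential power series," *J. London Math. Soc.*, vol. 56, pp. 417–434, 1997.

[6] M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, *Asymptotic Differential Algebra and Model Theory of Transseries*. Princeton Univ. Press, 2017.

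[7] B. Wittner and J. Denker, "Strategies for teaching layered networks classification tasks," in *Neural Information Processing Systems*, 1987, pp. 850–859.

[8] E. D. Sontag and H. J. Sussmann, "Back propagation separates where perceptrons do," *Neural Networks*, vol. 4, pp. 243–249, 1991.

[9] P. M. Long and R. A. Servedio, "Consistency versus realizable H-consistency for multiclass classification," in *Proc. ICML*, 2013.

[10] M. Gori and A. Tesi, "On the problem of local minima in backpropagation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, pp. 76–86, 1992.

[11] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe, "Convexity, classification, and risk bounds," *J. Amer. Statist. Assoc.*, vol. 101, pp. 138–156, 2006.

[12] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, pp. 507–555, 1994.

[13] V. Vlačić and H. Bölcskei, "Affine symmetries and neural network identifiability," *Adv. Math.*, vol. 376, 107485, 2021.

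[14] P. Petersen, M. Raslan, and F. Voigtlaender, "Topological properties of the set of functions generated by neural networks of fixed size," *Found. Comput. Math.*, vol. 21, pp. 375–444, 2021.

[15] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," in *Proc. COLT*, 2016.

[16] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[17] I. Safran and O. Shamir, "Depth-width tradeoffs in approximating natural functions with neural networks," in *Proc. ICML*, 2017.

[18] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, vol. 25, pp. 81–91, 1999.

[19] A. Macintyre and E. D. Sontag, "Finiteness results for sigmoidal 'neural' networks," in *Proc. STOC*, 1993, pp. 325–334.

[20] A. G. Khovanskii, *Fewnomials*. Amer. Math. Soc., 1991.

[21] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

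[22] B. Zilber, "Pseudo-exponentiation on algebraically closed fields of characteristic zero," *Ann. Pure Appl. Logic*, vol. 132, pp. 67–95, 2005.
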